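\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\IG}{\mathrm{IG}}

\title{Sharp observation times in hypothesis testing problems\\ for some linear SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We test $\theta=\theta_0$ against $\theta=\theta_1>\theta_0$, where $\theta$ is the drift coefficient of a stochastic fractional heat equation whose first $N$ Fourier modes are observed on $[0,T]$. Cialenco and Xu found sufficient conditions on $T$ and $N$ for controlling the errors of a likelihood ratio test. We give a condition that is necessary and sufficient up to an additive term. For zero initial data, the least horizon $T^*$ at which Type~I error $\alpha\le1/2$ and Type~II error $\alpha'<1-\alpha$ can be attained satisfies
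\[
0\le MT^*-\frac{2(z_\alpha+z_{\alpha'})(\theta_1z_\alpha+\theta_0z_{\alpha'})}{(\theta_1-\theta_0)^2}\le\frac{3N+2}{\theta_0}.
\]
Here $M$ is the sum of the first $N$ eigenvalues of the fractional Laplacian, and $z_\alpha$ is the upper Gaussian quantile. The remainder does not depend on $\alpha,\alpha',\theta_1$, and its order in $N$ is optimal. The upper bound is achieved by a single test of exact size $\alpha$ for all alternatives. We also give a test in closed form that has level $\alpha$ for all $T$ and $N$. The proofs place the experiment between two inverse Gaussian experiments.

\bigskip
{\noindent\small\textbf{Keywords:} Hypothesis testing for SPDE; finite-sample error bounds; minimal observation time; inverse Gaussian law; comparison of experiments; Ornstein--Uhlenbeck process.

\smallskip
\noindent\textbf{MSC2020:} 60H15, 62M02, 62B15}
\end{abstract}

\section{Introduction}

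Inference for the drift of a Stochastic Partial Differential Equation (SPDE) from finitely many Fourier modes goes back to \cite{HKR}; see the survey \cite{C18}. Hypothesis testing in this setting was initiated by Cialenco and Xu \cite{CX15}, who constructed tests that are asymptotically the most powerful in suitable classes, as the horizon $T$ or the number of modes $N$ grows. In \cite{CX14} they asked how large $T$ or $N$ must be for both statistical errors to fall below given bounds. They proposed a likelihood ratio test with an explicit threshold, and gave conditions under which its Type~I error is at most $(1+\varrho)\alpha$ and its Type~II error is exponentially small. These conditions are only sufficient. They require a horizon of order $\varrho^{-2}$, and if the order $2\beta$ of the operator does not exceed the dimension $d$, they may fail for every $N$. The latter case was left open.

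Most related work concerns one Ornstein--Uhlenbeck process. Error exponents of the optimal tests were found by Gapeev and K\"uchler \cite{GK}, and sharp large deviations by Bercu and Rouault \cite{BRo}. For finite horizons, Bercu and Richou \cite{BRi} proved concentration inequalities for the maximum likelihood estimator. G\"orgens \cite{G} expressed the law of the likelihood ratio through a Karhunen--Lo\`eve expansion, and Meng and Rei\ss{} \cite{MR} used a spectral representation to bound its density. For the SPDE, rates in the central limit theorem for the estimator are given in \cite{DA}. For independent observations, general results determine the sample size up to a constant factor \cite{PJL}, or bound the errors through R\'enyi divergences \cite{VE}.

In this paper we answer the question of \cite{CX14} up to an additive term. Theorem~\ref{th:power} places the optimal Type~II error between two explicit Gaussian tails, for all $T$, $N$ and $\theta_1>\theta_0$. Theorem~\ref{th:time} deduces the formula in the abstract. It also shows that one test, after a bounded extra observation time, is at least as powerful as every test of the same level against every alternative. This is a finite-sample bound on the deficiency in the sense of Hodges and Lehmann \cite{HL}. Theorem~\ref{th:closed} is the direct counterpart of the theorems of \cite{CX14}. It gives a test in closed form, with $\varrho=0$, with no restriction on $T$, $N$, $\beta$ or $d$, and with the optimal Type~II exponent. To our knowledge, Theorems~\ref{th:power} and~\ref{th:time} are new even for $N=1$.

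The method is a comparison of experiments in the sense of Blackwell \cite{B}, and two of its ingredients are classical. A curved exponential family of processes can become a one-parameter exponential family when observed up to a suitable stopping time \cite{KS}. The same effect can be obtained by conditioning \cite[Chapter~4]{LR}. The main new step is that the conditional law of the energy of the observed modes has an inverse Gaussian convolution factor which carries almost all of the information.

Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:IG} contains two lemmas on inverse Gaussian laws. The main results are proved in Section~\ref{sec:T}. In Section~\ref{sec:N} we estimate the required number of modes, including the case $\beta/d\le1/2$, and show that a remainder of order $N$ is unavoidable. Section~\ref{sec:num} evaluates the bounds for the example of \cite{CX14}, and Section~\ref{sec:concl} discusses extensions and what remains open.

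\subsection{Setup of the problem and notation}\label{sec:setup}

Let $G\subset\bR^d$ be a bounded smooth domain. Let $e_k$ be the orthonormal eigenfunctions of the Dirichlet Laplacian on $G$, with $-\Delta e_k=\lambda_k^2e_k$ and $0<\lambda_1\le\lambda_2\le\cdots$. By Weyl's law, $\lambda_k\asymp k^{1/d}$. We consider
\[
dU+\theta(-\Delta)^\beta U\,dt=\sigma\sum_{k\ge1}\lambda_k^{-\gamma}e_k\,dw_k(t),\qquad U(0)=U_0,
\]
where the $w_k$ are independent Brownian motions, $\beta>0$, $\gamma\ge0$ and $\sigma>0$ are known, and $U_0$ is deterministic. The modes $u_k=(U,e_k)$ satisfy
\[
du_k=-\theta\lambda_k^{2\beta}u_k\,dt+\sigma\lambda_k^{-\gamma}dw_k .
\]
We observe $U^N=(u_1,\dots,u_N)$ on $[0,T]$ and denote its law by $\bP_\theta=\bP_\theta^{N,T}$, $\theta\ge0$. Put
\[
M=M_N=\sum_{k=1}^N\lambda_k^{2\beta},\qquad
Q=\frac1{\sigma^2}\sum_{k=1}^N\lambda_k^{4\beta+2\gamma}\int_0^Tu_k^2\,dt,\qquad
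X_t=\frac1{\sigma^2}\sum_{k=1}^N\lambda_k^{2\beta+2\gamma}u_k^2(t).
\]
Let $t_k=\lambda_k^{2\beta}T$ and $v_k(s)=\sigma^{-1}\lambda_k^{\beta+\gamma}u_k(\lambda_k^{-2\beta}s)$ for $0\le s\le t_k$. Then $dv_k=-\theta v_k\,ds+dB_k$ with independent standard Brownian motions $B_k$, and
\[
MT=\sum_{k=1}^Nt_k,\qquad Q=\sum_{k=1}^N\int_0^{t_k}v_k^2\,ds,\qquad X_T=\sum_{k=1}^Nv_k^2(t_k).
\]
By Girsanov's theorem and It\^o's formula, the likelihood ratio is
\begin{equation}\label{eq:L}
L(\theta,\theta'):=\frac{d\bP_{\theta'}}{d\bP_\theta}
=\exp\Big(\frac{\theta'-\theta}{2}\,(MT+X_0-X_T)-\frac{\theta'^2-\theta^2}{2}\,Q\Big).
\end{equation}

We test $\theta=\theta_0>0$ against $\theta=\theta_1>\theta_0$, and write $\delta=\theta_1-\theta_0$. A rejection region $R$ has Type~I error $\bP_{\theta_0}(R)$ and Type~II error $1-\bP_{\theta_1}(R)$. The test studied in \cite{CX14} is
\begin{equation}\label{eq:R0}
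R^0=\Big\{\ln L(\theta_0,\theta_1)\ge-\frac{\delta^2MT}{4\theta_0}
+\frac{\theta_1^2-\theta_0^2}{2\theta_0^2}\Big(\ln\alpha+\sqrt{\ln^2\alpha-\theta_0MT\ln\alpha}\Big)\Big\}.
\end{equation}

Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. \emph{Throughout, $0<\alpha\le1/2$}, so that $z_\alpha\ge0$. Our bounds are stated in terms of
\begin{equation}\label{eq:J}
J(s)=\frac{\sqrt{z_\alpha^2+2\theta_0\max\{s,0\}}-z_\alpha}{2\theta_0},\qquad s\in\bR.
\end{equation}
On $[0,\infty)$ this is the inverse of the increasing function $x\mapsto2\theta_0x^2+2z_\alpha x$, $x\ge0$. For $s\le0$ it vanishes.

\subsection{Inverse Gaussian laws}\label{sec:IG}

For $a,\rho>0$, let $\IG(a,\rho)$ be the law of the first time at which $B_s+\rho s$ reaches $a$, where $B$ is a standard Brownian motion. We use three standard formulas; see \cite{BS}. The density is
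\begin{equation}\label{eq:dens}
\frac{a}{\sqrt{2\pi y^3}}\exp\Big(a\rho-\frac{a^2}{2y}-\frac{\rho^2y}{2}\Big),\qquad y>0.
\end{equation}
The Laplace transform at $s\ge0$ is
\begin{equation}\label{eq:lap}
e^{-a(\sqrt{\rho^2+2s}-\rho)}
=\exp\Big(-\int_0^\infty(1-e^{-sy})\frac{a\,e^{-\rho^2y/2}}{\sqrt{2\pi y^3}}\,dy\Big).
\end{equation}
The distribution function at $c>0$ equals $F(\rho\sqrt c,a/\sqrt c)$, where
\begin{equation}\label{eq:F}
F(\nu,h)=\bP\Big(\max_{s\le1}(B_s+\nu s)\ge h\Big)=\Phi(\nu-h)+e^{2\nu h}\Phi(-\nu-h).
\end{equation}
Put $\Psi(\nu,h)=\Phi^{-1}(F(\nu,h))$. The first lemma says that $\Psi$ is close to $\nu-h$, and that its slope in $\nu$ is close to one.

\begin{lemma}\label{lem:psi}
Let $\nu,h>0$ and $p=\partial_\nu\Psi(\nu,h)$.
\begin{itemize}
\item[(i)] We have $\Psi(\nu,h)>\nu-h$ and $0<p\le1$.
\item[(ii)] The function $\Psi(\cdot,h)$ is convex.
\item[(iii)] If $\Psi(\nu,h)=-z$ with $z\ge0$, then
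\[
\nu^2+z\nu\ge\nu h-\tfrac12\qquad\text{and}\qquad(p\nu)^2+zp\nu\ge\nu h-1.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $r_\pm=h\pm\nu$ and $D=e^{2\nu h}\Phi(-r_+)$. Since $e^{2\nu h}\varphi(r_+)=\varphi(r_-)$, formula \eqref{eq:F} gives
\begin{equation}\label{eq:FD}
F=\Phi(-r_-)+D,\qquad\partial_\nu F=2hD,\qquad D=\varphi(r_-)\frac{\Phi(-r_+)}{\varphi(r_+)}.
\end{equation}

(i) As $D>0$, we have $\Psi>\nu-h$ and $p>0$. Consider a Brownian motion with drift on $[0,1]$. By the Neyman--Pearson lemma, an event of probability $\Phi(x)$ under drift $\nu$ has probability at most $\Phi(x+\nu'-\nu)$ under drift $\nu'>\nu$. Applying this to the event in \eqref{eq:F} yields $p\le1$.

(ii) Ehrhard's inequality \cite{E} states that, for a nondegenerate Gaussian measure $\Gamma$ on $\bR^n$, convex sets $A,A'$ with measures in $(0,1)$, and $0<t<1$,
\[
\Phi^{-1}\big(\Gamma(tA+(1-t)A')\big)\ge t\,\Phi^{-1}(\Gamma(A))+(1-t)\,\Phi^{-1}(\Gamma(A')).
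\]
Let $\Gamma$ be the law of $(B_{i/n})_{1\le i\le n}$, and let $A_\nu=\{x:x_i+\nu i/n\le h\text{ for all }i\}$. Since $tA_\nu+(1-t)A_{\nu'}=A_{t\nu+(1-t)\nu'}$, the function $\nu\mapsto\Phi^{-1}(\Gamma(A_\nu))$ is concave. As $n\to\infty$ along powers of $2$, it converges to $\Phi^{-1}(1-F(\nu,h))=-\Psi(\nu,h)$.

(iii) By (i), $r_->z\ge0$; in particular $\nu<h$. The Mills ratio bounds $(x+1/x)^{-1}\le\Phi(-x)/\varphi(x)\le1/x$ and \eqref{eq:FD} give
\[
r_+D\le\varphi(r_-)\le(r_++1/r_+)D .
\]
Since $F=\Phi(-z)$, we have $D=\int_z^{r_-}\varphi(x)\,dx\ge(r_--z)\varphi(r_-)$. Hence $r_--z\le1/r_+$, and
\[
\nu h-\nu^2-z\nu=\nu(r_--z)\le\nu/r_+\le\tfrac12 .
\]
This is the first inequality. Next,
\[
\varphi(z)=\varphi(r_-)+\int_z^{r_-}x\varphi(x)\,dx\le(r_++1/r_++r_-)D=(2h+1/r_+)D .
\]
Therefore $p=2hD/\varphi(z)\ge1-1/(2hr_+)$. Using $p\le1$ and $2\nu+z\le r_+$, we obtain
\[
(1-p^2)\nu^2+(1-p)z\nu\le(1-p)\,\nu\,(2\nu+z)\le\frac{\nu}{2h}\le\frac12 .
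\]
Together with the first inequality, this proves the second.
\end{proof}

The next lemma compares the L\'evy density of the energy of $N$ Brownian bridges with the L\'evy density in \eqref{eq:lap}. Define
\begin{equation}\label{eq:const}
\begin{gathered}
\varepsilon=\frac{N}{\theta_0MT},\qquad
\psi=\max\Big\{\pi^2\varepsilon^2,\ \pi\varepsilon^2+\frac{\pi\varepsilon}4\Big\},\qquad
m=\theta_0\sqrt\psi,\qquad\kappa=\sqrt{1+\psi},\\
a_-=\tfrac12MTe^{-\varepsilon},\qquad a_+=\tfrac12(MT+X_0).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:theta}
For all $N\ge1$, $T>0$ and $y>0$,
\begin{equation}\label{eq:dom}
\frac1{2y}\sum_{k=1}^N\sum_{j\ge1}\exp\Big(-\frac{\pi^2j^2y}{2t_k^2}\Big)\ge\frac{a_-\,e^{-m^2y/2}}{\sqrt{2\pi y^3}} .
\end{equation}
Moreover,
\begin{equation}\label{eq:loss}
\frac{2a_-}{\kappa}\ge MT-\frac{2N}{\theta_0},\qquad\frac{2a_-}{\kappa^3}\ge MT-\frac{3N}{\theta_0}.
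\end{equation}
\end{lemma}

\begin{proof}
By Poisson summation,
\begin{equation}\label{eq:jacobi}
g(t):=\sum_{j\ge1}e^{-\pi j^2/t^2}=\frac{t-1}2+\sum_{j\ge1}te^{-\pi j^2t^2},\qquad t>0.
\end{equation}
The function $e^{-b/t^2}$ is convex where $b/t^2\ge3/2$, and $te^{-bt^2}$ is convex where $bt^2\ge3/2$. Using the first series for $t\le1$ and the second for $t\ge1$, we see that $g''\ge0$ on $(0,\infty)$.

Let $\mu=\max\{\pi,1+1/(4\varepsilon)\}$, so that $\psi=\pi\mu\varepsilon^2$. We claim that
\begin{equation}\label{eq:g}
2x\,g(1/x)\ge e^{-\varepsilon-\mu x^2},\qquad x>0.
\end{equation}
For $x\ge1/2$, the first term of the first series in \eqref{eq:jacobi} gives $2xg(1/x)\ge e^{-\pi x^2}$. For $x\le1/2$, the second series gives $2xg(1/x)\ge1-x\ge e^{-x-x^2}$, and $x\le\varepsilon+x^2/(4\varepsilon)$. This proves \eqref{eq:g}.

Take $x=N\sqrt{\pi y/2}/(MT)$, for which $\mu x^2=m^2y/2$. By Jensen's inequality and \eqref{eq:g}, the left side of \eqref{eq:dom} equals
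\[
\frac1{2y}\sum_{k=1}^Ng\Big(\frac{t_k}{\sqrt{\pi y/2}}\Big)\ge\frac N{2y}\,g(1/x)\ge\frac N{4xy}\,e^{-\varepsilon-\mu x^2}=\frac{a_-\,e^{-m^2y/2}}{\sqrt{2\pi y^3}} .
\]

The inequalities \eqref{eq:loss} read $e^{-\varepsilon}\kappa^{-1}\ge1-2\varepsilon$ and $e^{-\varepsilon}\kappa^{-3}\ge1-3\varepsilon$. Each is trivial unless its right side is positive. In that case we take logarithms, use $\ln\kappa\le\psi/2$, and expand $-\ln(1-2\varepsilon)$ and $-\ln(1-3\varepsilon)$ in power series. It is then enough to show that, for $0<\varepsilon<1/2$,
\[
\psi\le2\varepsilon+4\varepsilon^2+\tfrac{16}3\varepsilon^3\qquad\text{and}\qquad
\psi\le\tfrac43\varepsilon+3\varepsilon^2+6\varepsilon^3+\tfrac{27}2\varepsilon^4 .
\]
If $\psi=\pi\varepsilon^2+\pi\varepsilon/4$, these follow from $\pi<4$ and $\pi/4+(\pi-3)\varepsilon<4/3$. Otherwise $\psi<10\varepsilon^2$, and it suffices that
\[
2-6\varepsilon+\tfrac{16}3\varepsilon^2\ge0\qquad\text{and}\qquad\tfrac43-7\varepsilon+6\varepsilon^2+\tfrac{27}2\varepsilon^3\ge0 .
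\]
The quadratic has negative discriminant. The cubic is convex on $[0,\infty)$, and its tangent at $0.3$ is $\frac43-1.269+0.245\,\varepsilon>0$.
\end{proof}

\section{The case of variable time horizon}\label{sec:T}

In this section $N$ and $T$ are arbitrary. The difficulty in \eqref{eq:L} is that the likelihood ratio depends on two statistics, $Q$ and $X_T$. We remove $X_T$ in two ways: by adding an observation, and by conditioning. The first gives an inverse Gaussian experiment that is more informative than ours. The second leads to one that is less informative.

For $\theta>0$, let $\bar\bP_\theta$ be the joint law of the observed path and of an additional variable $\tau'$ which, given the path, has law $\IG(X_T/2,\theta)$. Note that $X_T>0$ almost surely.

\begin{proposition}\label{pr:up}
Under $\bar\bP_\theta$, the variable $\tau=Q+\tau'$ has law $\IG(a_+,\theta)$. Moreover,
\[
\frac{d\bar\bP_{\theta_1}}{d\bar\bP_{\theta_0}}=\exp\Big(\delta a_+-\frac{\theta_1^2-\theta_0^2}2\,\tau\Big).
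\]
\end{proposition}

\begin{proof}
Let $s\ge0$ and $\rho=\sqrt{\theta^2+2s}$. By \eqref{eq:lap} and \eqref{eq:L},
\[
\bar\bE_\theta e^{-s\tau}=\bE_\theta e^{-sQ-(\rho-\theta)X_T/2}=e^{-(\rho-\theta)a_+}\,\bE_\theta L(\theta,\rho)=e^{-(\rho-\theta)a_+},
\]
which identifies the law of $\tau$. By \eqref{eq:dens}, the conditional likelihood ratio of $\tau'$ is $\exp(\delta X_T/2-(\theta_1^2-\theta_0^2)\tau'/2)$. Multiplying it by \eqref{eq:L} gives the second claim.
\end{proof}

Under $\bP_0$ the $v_k$ are independent Brownian motions. Given $U^N(T)=\xi\in\bR^N$, they are independent Brownian bridges with prescribed endpoints. Let $\Pi_0^\xi$ be the corresponding law of $Q$. Since $X_T$ is a function of $U^N(T)$, formula \eqref{eq:L} shows that the conditional law of $Q$ under $\bP_\theta$ is the probability measure
\begin{equation}\label{eq:tilt}
\Pi_\theta^\xi(dq)\propto e^{-\theta^2q/2}\,\Pi_0^\xi(dq).
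\end{equation}

\begin{proposition}\label{pr:down}
For every $\xi\in\bR^N$ there is a probability measure $\Lambda_0^\xi$ on $[0,\infty)$ such that
\[
\Pi_\theta^\xi=\IG\big(a_-,\sqrt{\theta^2+m^2}\big)*\Lambda_\theta^\xi\qquad\text{for all }\theta\ge0,
\]
where $\Lambda_\theta^\xi$ is the probability measure proportional to $e^{-\theta^2y/2}\Lambda_0^\xi(dy)$.
\end{proposition}

\begin{proof}
Under $\bP_0$, given the endpoints, $v_k$ is an affine function plus a centered Brownian bridge on $[0,t_k]$. Let $\omega_{kj}=\pi j/t_k$. In the orthonormal basis $\sqrt{2/t_k}\sin(\omega_{kj}s)$, $j\ge1$, the centered bridge has independent Gaussian coefficients with variances $\omega_{kj}^{-2}$. By Parseval's identity, $\Pi_0^\xi$ is the law of
\[
\sum_{k=1}^N\sum_{j\ge1}\big(b_{kj}+\zeta_{kj}/\omega_{kj}\big)^2,
\]
where the $\zeta_{kj}$ are independent standard Gaussian variables and the $b_{kj}$ are square summable constants. For one term we have
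\begin{align*}
\bE e^{-s(b+\zeta/\omega)^2}
&=\Big(1+\frac{2s}{\omega^2}\Big)^{-1/2}\exp\Big(-\frac{sb^2}{1+2s/\omega^2}\Big)\\
&=\exp\Big(-\int_0^\infty(1-e^{-sy})\Big(\frac1{2y}+\frac{b^2\omega^4}4\Big)e^{-\omega^2y/2}\,dy\Big).
\end{align*}
Thus $\Pi_0^\xi$ has Laplace transform $\exp(-\int_0^\infty(1-e^{-sy})\ell(y)\,dy)$, where
\[
\ell(y)=\sum_{k,j}\Big(\frac1{2y}+\frac{b_{kj}^2\omega_{kj}^4}4\Big)e^{-\omega_{kj}^2y/2},\qquad
\int_0^\infty y\,\ell(y)\,dy=\sum_{k,j}(\omega_{kj}^{-2}+b_{kj}^2)<\infty .
\]
By \eqref{eq:dom}, the function $\ell(y)-a_-(2\pi y^3)^{-1/2}e^{-m^2y/2}$ is nonnegative. It is therefore the L\'evy density of a driftless infinitely divisible law $\Lambda_0^\xi$ on $[0,\infty)$, and \eqref{eq:lap} gives $\Pi_0^\xi=\IG(a_-,m)*\Lambda_0^\xi$.

Exponential tilting commutes with convolution. By \eqref{eq:dens}, tilting by $e^{-\theta^2y/2}$ transforms $\IG(a_-,m)$ into $\IG(a_-,\sqrt{\theta^2+m^2})$. The claim follows from \eqref{eq:tilt}.
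\end{proof}

In particular, $\Pi_\theta^\xi$ has no atoms. Let $c_\alpha(\xi)$ be the smallest $c$ with $\Pi_{\theta_0}^\xi([0,c])=\alpha$, and define
\begin{equation}\label{eq:Rdag}
R^\dagger=\big\{Q\le c_\alpha(U^N(T))\big\}.
\end{equation}
This test does not depend on $\theta_1$. Its threshold can be computed by inverting one Laplace transform. Indeed, by Mehler's formula (see \cite{BS}), the transform of $\Pi_{\theta_0}^\xi$ is $K(\sqrt{\theta_0^2+2s})/K(\theta_0)$, where
\[
K(\rho)=\prod_{k=1}^N\sqrt{\frac{\rho}{\sinh\rho t_k}}\,
\exp\Big(-\rho\,\frac{(v_k^2(0)+v_k^2(t_k))\cosh\rho t_k-2v_k(0)v_k(t_k)}{2\sinh\rho t_k}\Big).
\]
This formula is not used in the proofs. We now state the first main result.

\begin{theorem}\label{th:power}
Let $N\ge1$, $T>0$, $\theta_0>0$ and $0<\alpha\le1/2$.
\begin{itemize}
\item[(i)] If $\bP_{\theta_0}(R)\le\alpha$, then for every $\theta_1>\theta_0$,
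\[
1-\bP_{\theta_1}(R)\ge\Phi\big(z_\alpha-(\theta_1-\theta_0)\,J(MT+X_0)\big).
\]
\item[(ii)] We have $\bP_\theta(R^\dagger)\le\bP_{\theta_0}(R^\dagger)=\alpha$ for $0\le\theta\le\theta_0$, and for every $\theta_1>\theta_0$,
\[
1-\bP_{\theta_1}(R^\dagger)\le\Phi\Big(z_\alpha-(\theta_1-\theta_0)\,J\Big(MT-\frac{3N+2}{\theta_0}\Big)\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $c_+$ be the $\alpha$-quantile of $\IG(a_+,\theta_0)$, and put $h=a_+/\sqrt{c_+}$. Then $\Psi(\theta_0\sqrt{c_+},h)=-z_\alpha$. By Proposition~\ref{pr:up} and the Neyman--Pearson lemma, $\{\tau\le c_+\}$ is the most powerful test of level $\alpha$ of $\bar\bP_{\theta_0}$ against $\bar\bP_{\theta_1}$. The region $R$ is also a test of level $\alpha$ in that problem. Using $\partial_\nu\Psi\le1$, we get
\[
\bP_{\theta_1}(R)\le\Phi\big(\Psi(\theta_1\sqrt{c_+},h)\big)\le\Phi(-z_\alpha+\delta\sqrt{c_+}).
\]
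Lemma~\ref{lem:psi}(i) also gives $-z_\alpha>\theta_0\sqrt{c_+}-h$, that is, $2\theta_0c_++2z_\alpha\sqrt{c_+}<2a_+$. Hence $\sqrt{c_+}\le J(MT+X_0)$, which proves (i).

(ii) By construction, $\bP_{\theta_0}(R^\dagger)=\alpha$. For $0\le\theta\le\theta_0$, the density of $\Pi_\theta^\xi$ with respect to $\Pi_{\theta_0}^\xi$ is nondecreasing, by \eqref{eq:tilt}. Thus $\Pi_\theta^\xi([0,c_\alpha(\xi)])\le\alpha$ for all $\xi$, and $\bP_\theta(R^\dagger)\le\alpha$.

Put $\rho_i=\sqrt{\theta_i^2+m^2}$ for $i=0,1$, so that $\rho_0=\kappa\theta_0$. Let $c_-$ be the $\alpha$-quantile of $\IG(a_-,\rho_0)$. Fix $\xi$, and consider the problem in which one observes a pair $(V,W)$ with law $\IG(a_-,\rho_i)\otimes\Lambda_{\theta_i}^\xi$ under hypothesis $i$. Its likelihood ratio is proportional to $\exp(-(\theta_1^2-\theta_0^2)(V+W)/2)$. By Proposition~\ref{pr:down}, $V+W$ has law $\Pi_{\theta_i}^\xi$. Hence $\{V+W\le c_\alpha(\xi)\}$ is the most powerful test of level $\alpha$. Comparing it with the test $\{V\le c_-\}$, we find
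\[
\Pi_{\theta_1}^\xi\big([0,c_\alpha(\xi)]\big)\ge F\big(\rho_1\sqrt{c_-},\,a_-/\sqrt{c_-}\big).
\]
The right side does not depend on $\xi$, so it is a lower bound for $\bP_{\theta_1}(R^\dagger)$.

Now set
\begin{equation}\label{eq:nuh}
\nu=\kappa\theta_0\sqrt{c_-},\qquad h=a_-/\sqrt{c_-},\qquad\text{so that}\quad\Psi(\nu,h)=-z_\alpha,\quad\nu h=\kappa\theta_0a_- .
\end{equation}
Let $p=\partial_\nu\Psi(\nu,h)$ and $x=p\sqrt{c_-}/\kappa>0$. The function $\theta\mapsto\sqrt{\theta^2+m^2}$ is convex and has slope $1/\kappa$ at $\theta_0$, so $\rho_1-\rho_0\ge\delta/\kappa$. By Lemma~\ref{lem:psi}(ii),
\[
\Phi^{-1}\big(\bP_{\theta_1}(R^\dagger)\big)\ge\Psi(\rho_1\sqrt{c_-},h)\ge-z_\alpha+p(\rho_1-\rho_0)\sqrt{c_-}\ge-z_\alpha+\delta x .
\]
It remains to bound $x$ from below. Since $p\nu=\kappa^2\theta_0x$, the second inequality of Lemma~\ref{lem:psi}(iii) reads
\[
\kappa^4\theta_0^2x^2+z_\alpha\kappa^2\theta_0x\ge\kappa\theta_0a_--1 .
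\]
Multiply by $2/(\kappa^4\theta_0)$, and use $\kappa\ge1$, $z_\alpha\ge0$ and \eqref{eq:loss}. This gives
\[
2\theta_0x^2+2z_\alpha x\ge\frac{2a_-}{\kappa^3}-\frac2{\theta_0}\ge MT-\frac{3N+2}{\theta_0}.
\]
Thus $x\ge J(MT-(3N+2)/\theta_0)$, and (ii) follows.
\end{proof}

For $0<\alpha'<1-\alpha$, let $T^*$ be the infimum of all $T>0$ for which some rejection region has Type~I error at most $\alpha$ and Type~II error at most $\alpha'$. Put
\begin{equation}\label{eq:Theta}
\Theta=\frac{2(z_\alpha+z_{\alpha'})(\theta_1z_\alpha+\theta_0z_{\alpha'})}{(\theta_1-\theta_0)^2}.
\end{equation}

\begin{theorem}\label{th:time}
For all $N\ge1$, $\theta_1>\theta_0>0$, $0<\alpha\le1/2$ and $0<\alpha'<1-\alpha$,
\begin{equation}\label{eq:main}
\Theta-X_0\le MT^*\le\Theta+\frac{3N+2}{\theta_0}.
\end{equation}
The test $R^\dagger$ meets both error bounds whenever $MT\ge\Theta+(3N+2)/\theta_0$.

Moreover, for any $T>0$, the test $R^\dagger$ with horizon
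\[
T+\frac{3N+2+\theta_0X_0}{\theta_0M}
\]
is at least as powerful as any test of level $\alpha$ with horizon $T$, at all $\theta_1>\theta_0$ simultaneously.
\end{theorem}

\begin{proof}
Let $x_*=(z_\alpha+z_{\alpha'})/\delta$, which is positive because $\alpha+\alpha'<1$. Then
\begin{equation}\label{eq:xstar}
\Theta=2\theta_0x_*^2+2z_\alpha x_* .
\end{equation}
The inequality $\Phi(z_\alpha-\delta J(s))\le\alpha'$ is equivalent to $J(s)\ge x_*$, and hence to $s\ge\Theta$. The first two claims now follow from Theorem~\ref{th:power}. For the last one, note that the bound in part (ii) of that theorem at the longer horizon equals the bound in part (i) at horizon $T$.
\end{proof}

If $U_0=0$, then $X_0=0$ and \eqref{eq:main} is the statement in the abstract. The extra time is then at most $5/(\theta_0\lambda_1^{2\beta})$, that is, five relaxation times of the slowest mode.

Next we give a test that needs no numerical inversion. Let $b=(2N+1)/\theta_0$ and
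\begin{equation}\label{eq:Rflat}
R^\flat=\big\{2\theta_0Q+2z_\alpha\sqrt Q\le MT-b\big\}.
\end{equation}

\begin{theorem}\label{th:closed}
For all $N\ge1$, $T>0$ and $0\le\theta\le\theta_0$, we have $\bP_\theta(R^\flat)\le\alpha$. If $MT>b$ and $x=J(MT-b)$, then for every $\theta_1>\theta_0$,
\begin{equation}\label{eq:flatII}
1-\bP_{\theta_1}(R^\flat)\le\Phi\Big(z_\alpha-(\theta_1-\theta_0)x+\frac{b+X_0}{2x}\Big).
\end{equation}
In particular, if $U_0=0$ and $0<\alpha'<1/2$, the Type~II error is at most $\alpha'$ whenever
\begin{equation}\label{eq:flatT}
MT\ge\Theta+\frac{(4N+2)\,\theta_1}{\theta_0(\theta_1-\theta_0)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $c_-$ be as in the proof of Theorem~\ref{th:power}(ii). By Proposition~\ref{pr:down}, $\Pi_{\theta_0}^\xi$ is stochastically larger than $\IG(a_-,\kappa\theta_0)$, so $c_\alpha(\xi)\ge c_-$ for all $\xi$. With the values \eqref{eq:nuh}, the first inequality of Lemma~\ref{lem:psi}(iii) reads
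\[
\kappa^2\theta_0^2c_-+z_\alpha\kappa\theta_0\sqrt{c_-}\ge\kappa\theta_0a_--\tfrac12 .
\]
Multiplying by $2/(\kappa^2\theta_0)$ and using $\kappa\ge1$ and \eqref{eq:loss}, we obtain
\[
2\theta_0c_-+2z_\alpha\sqrt{c_-}\ge\frac{2a_-}\kappa-\frac1{\theta_0}\ge MT-b .
\]
Therefore $R^\flat\subset\{Q\le c_-\}\subset R^\dagger$, and the first claim follows from Theorem~\ref{th:power}(ii).

If $MT>b$, then $x>0$ and $R^\flat=\{Q\le x^2\}$. Since $Q\le\tau$, Proposition~\ref{pr:up} and Lemma~\ref{lem:psi}(i) give
\[
\bP_{\theta_1}(R^\flat)\ge F(\theta_1x,a_+/x)\ge\Phi(\theta_1x-a_+/x).
\]
Substituting $a_+=\theta_0x^2+z_\alpha x+(b+X_0)/2$ yields \eqref{eq:flatII}.

Finally, \eqref{eq:flatT} is equivalent to $MT-b-\Theta\ge b(\theta_0+\theta_1)/\delta$. In particular, it implies $x>x_*$. As $z_{\alpha'}\ge0$, we have $z_\alpha\le\delta x_*$, and \eqref{eq:xstar} gives
\[
MT-b-\Theta=2(x-x_*)(\theta_0x+\theta_0x_*+z_\alpha)\le2(\theta_0+\theta_1)\,x\,(x-x_*).
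\]
Hence $\delta(x-x_*)\ge b/(2x)$. When $X_0=0$, the argument of $\Phi$ in \eqref{eq:flatII} is therefore at most $z_\alpha-\delta x_*=-z_{\alpha'}$.
\end{proof}

\begin{remark}
Let $U_0=0$, fix $\alpha,\theta_0,\theta_1$, and let $MT/N\to\infty$. This covers $T\to\infty$ with $N$ fixed, and $N\to\infty$ with $T$ fixed. By Theorems~\ref{th:power} and~\ref{th:closed}, both $R^\dagger$ and $R^\flat$ have Type~II error
\[
\exp\Big(-(1+o(1))\frac{(\theta_1-\theta_0)^2}{4\theta_0}MT\Big),
\]
and no test of level $\alpha$ has a larger exponent. The exponent printed in \cite[Theorems~2.2 and~3.1]{CX14} has $16\theta_0^2$ in place of $4\theta_0$, which is thus impossible for $\theta_0<1/4$. Invariance under a change of the time unit suggests that $16\theta_0$ was intended. That is one quarter of the optimal exponent.
\end{remark}

\section{The case of variable number of Fourier modes}\label{sec:N}

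In this section $U_0=0$. For given $T>0$ and $0<\alpha'<1-\alpha$, let $N^*$ be the least number of modes for which some rejection region has errors at most $\alpha$ and $\alpha'$. Define
\[
N_-=\min\{N:M_NT\ge\Theta\},\qquad N_+=\min\Big\{N:M_NT\ge\Theta+\frac{3N+2}{\theta_0}\Big\}.
\]

\begin{theorem}\label{th:modes}
For all $\beta>0$ and $d\ge1$, we have $N_-\le N^*\le N_+<\infty$. If $A:=\theta_0T\lambda_{N_-+1}^{2\beta}>3$, then
\[
N_+-N_-\le\Big\lceil\frac{3N_-+2}{A-3}\Big\rceil .
\]
Consequently, if $T$ and $\theta_0$ are fixed and $\Theta\to\infty$, then $N^*/N_-\to1$. If in addition $\beta/d>1/2$, then $N^*\in\{N_-,N_-+1\}$ for all large $\Theta$.
\end{theorem}

\begin{proof}
Since $M_N/N\to\infty$, the number $N_+$ is finite. The bounds on $N^*$ follow from Theorem~\ref{th:time}. For $j=\lceil(3N_-+2)/(A-3)\rceil$, we have
\[
\theta_0M_{N_-+j}T\ge\theta_0\Theta+jA\ge\theta_0\Theta+3(N_-+j)+2,
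\]
so $N_+\le N_-+j$. If $\Theta\to\infty$, then $N_-\to\infty$ and $A\asymp N_-^{2\beta/d}$. Thus $j=o(N_-)$, and $j=1$ eventually when $\beta/d>1/2$.
\end{proof}

Condition \eqref{eq:flatT} also holds for all large $N$. Hence both errors can be controlled with finitely many modes, by a test in closed form, in the case $\beta/d\le1/2$ left open in \cite{CX14}. We now show that a correction of order $N$ is necessary. It comes from a term of that order in the mean of the log-likelihood ratio, which already appears in the thresholds of \cite{CX15}.

\begin{proposition}\label{pr:sharp}
Fix $\alpha$, $\theta_0$ and $\theta_1$.
\begin{itemize}
\item[(i)] For all $\beta>0$ and $d\ge1$,
\[
\liminf_{N\to\infty}\ \frac{\theta_0}N\sup_{0<\alpha'<1/2}(MT^*-\Theta)\ge\frac12 .
\]
\item[(ii)] If $\beta/d<1/2$ and $T$ is fixed, the Type~I error of the test \eqref{eq:R0} tends to $1$ as $N\to\infty$.
\end{itemize}
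\end{proposition}

\begin{proof}
We work under $\bP_{\theta_0}$. Let $Y=\sum_k\int_0^{t_k}v_k\,dB_k$. It\^o's formula gives $X_T=MT-2\theta_0Q+2Y$. Hence $\bE Y^2=\bE Q\le MT/(2\theta_0)$, and by \eqref{eq:L},
\[
\ln L(\theta_0,\theta_1)=-\frac{\delta^2}{4\theta_0}(MT-X_T)-\frac{\theta_1^2-\theta_0^2}{2\theta_0}\,Y .
\]
Also, $\bE X_T=\sum_k(1-e^{-2\theta_0t_k})/(2\theta_0)$ and $\operatorname{Var}X_T\le N/(2\theta_0^2)$.

Suppose that $N\to\infty$ and that $T=T_N$ satisfies $MT/N\to\infty$ and $MT/N^2\to0$. By Weyl's law, for each $\eta\in(0,1)$ there is $c_\eta>0$ such that $t_k\ge c_\eta MT/N$ for $\eta N\le k\le N$. It follows that $\bE X_T/N\to1/(2\theta_0)$. By Chebyshev's inequality,
\begin{equation}\label{eq:shift}
\frac1N\Big(\frac{4\theta_0}{\delta^2}\ln L(\theta_0,\theta_1)+MT\Big)\longrightarrow\frac1{2\theta_0}\quad\text{in probability.}
\end{equation}

(i) Take $T_N=N^{3/2}/M$ and $0<r<1/(2\theta_0)$, and put $y_N=\delta^2(MT_N-rN)/(4\theta_0)$. By \eqref{eq:shift}, $\bP_{\theta_0}(\ln L\ge-y_N)\to1$. Thus, for large $N$, every region $R$ of level $\alpha\le1/2$ with horizon $T_N$ satisfies
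\[
1-\bP_{\theta_1}(R)\ge e^{-y_N}\,\bP_{\theta_0}\big(R^c\cap\{\ln L\ge-y_N\}\big)\ge e^{-y_N}/3 .
\]
Choose $\alpha'=e^{-y_N}/4$. A test with a shorter horizon is also a test with horizon $T_N$, so $T^*\ge T_N$. On the other hand, $z_{\alpha'}^2\le2\ln(1/\alpha')=2y_N+2\ln4$, and \eqref{eq:Theta} gives $\Theta\le MT_N-rN+O(N^{3/4})$. Hence $MT^*-\Theta\ge rN-O(N^{3/4})$. It remains to let $r\uparrow1/(2\theta_0)$.

(ii) Here $M\asymp N^{1+2\beta/d}$, so \eqref{eq:shift} applies. The threshold in \eqref{eq:R0} equals $-\delta^2MT/(4\theta_0)+O(\sqrt M)$, and $\sqrt M=o(N)$. Therefore $\bP_{\theta_0}(R^0)\to1$.
\end{proof}

\section{Numerical illustration}\label{sec:num}

We evaluate the bounds for the example in \cite[Section~4]{CX14}: $G=(0,\pi)$, $\beta=1$, $\lambda_k=k$, $U_0=0$, $\theta_0=0.1$ and $\theta_1=0.2$. No simulation is involved. We take $\alpha'=\alpha$, so that $\Theta=120z_\alpha^2$.

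Table~\ref{tab} lists the horizons for $N=3$, where $M=14$. Its last row is taken from \cite{CX14}. It shows the horizons required there to bound the Type~I error alone by $1.1\alpha$.

\begin{table}[ht]
\centering
\caption{Horizons $T$ for $N=3$ and $\alpha'=\alpha$. Our bounds are rounded outward.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline
$\alpha$ & 0.1 & 0.05 & 0.01 & 0.005\\
\hline
Necessary for every test, \eqref{eq:main} & 14.0 & 23.1 & 46.3 & 56.8\\
Sufficient for $R^\dagger$, \eqref{eq:main} & 22.0 & 31.1 & 54.3 & 64.8\\
Sufficient for $R^\flat$, \eqref{eq:flatT} & 34.1 & 43.2 & 66.4 & 76.9\\
Condition of \cite[Theorem~2.1]{CX14} & 629 & 818 & 1258 & 1447\\
\hline
\end{tabular}
\end{table}

For $T=1$ and $\alpha=\alpha'=0.05$, Theorem~\ref{th:modes} gives $10\le N^*\le13$.

\section{Concluding remarks}\label{sec:concl}

\textsc{On composite hypotheses.} The tests $R^\dagger$ and $R^\flat$ do not involve $\theta_1$, and both have level $\alpha$ on all of $[0,\theta_0]$. Since the upper bounds on their Type~II errors decrease in $\theta_1$, the estimate \eqref{eq:main} also holds for testing $0\le\theta\le\theta_0$ against $\theta\ge\theta_1$.

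\bigskip
\noindent\textsc{On smaller alternatives.} If $0<\theta_1<\theta_0$ and $\alpha,\alpha'<1/2$, the two simple hypotheses can be interchanged. This leaves \eqref{eq:Theta} unchanged, so \eqref{eq:main} holds with remainder $(3N+2)/\theta_1$.

\bigskip
\noindent\textsc{On the remaining gaps.} For $U_0=0$, the best possible coefficient of $N/\theta_0$ in \eqref{eq:main} lies between $1/2$ and $3$. We have not determined it. For $U_0\ne0$, our upper bound makes no use of the information carried by the decay of the initial condition, and the two sides of \eqref{eq:main} differ by a further $X_0$. Finally, the remainder in \eqref{eq:flatT} is of lower order than $\Theta$ as $\theta_1\downarrow\theta_0$, but it is not bounded. We obtain a remainder independent of $\theta_1$ only with the exactly calibrated test $R^\dagger$.

\end{document}
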